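# ON SHARP RATES FOR OPTIMAL CONTROL OF A SWEEPING PROCESS DISCRETIZED ON A RANDOM MESH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of a sweeping process over a Lipschitz moving convex set, coupled with an ordinary differential equation. The control set is compact and convex, the control cost is convex, and the drift and running cost are bounded and Lipschitz in the state but only measurable in time. We show that the usual catching-up discretization converges if its steps are independent exponential variables with mean $h$. For a single control, the expected error of the trajectory is $O(h^{1/2})$. For the optimal value and the true cost of discrete minimizers it is $O(h^{1/3})$, and $O(h^{3/8})$ if the control cost is strongly convex.

For the true cost, both exponents are optimal in the worst case: no randomized algorithm that evaluates the data at $N$ times improves on $N^{-1/3}$ and $N^{-3/8}$, respectively. The exponents cannot be improved uniformly in the dimension even for time-independent sets. For a fixed polyhedron, the order $1/2$ is retained.

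*Key words and phrases.* Optimal control, sweeping process, Carathéodory data, random mesh, error estimate, information-based complexity.

## 1. Introduction

This paper concerns the numerical optimization of the system

$$-\dot z(t)+R\dot y(t)\in \mathrm N_{Z(t)}(z(t)),\qquad \dot y(t)=f(t,y(t),z(t))+Bu(t),\qquad t\in[0,1]\ \text{a.e.},\tag{1}$$

in which a controlled differential equation drives a sweeping process [16]. Brokate and Krejčí [5] derived optimality conditions for a fixed set $Z$. Adam and Outrata [1] let the set move, discretized the problem by the catching-up scheme and proved subsequential convergence of the discrete minimizers. Discrete approximations have since been widely used to derive optimality conditions; see, e.g., [6].

The scheme of [1] evaluates $f$ at the mesh points. It therefore requires continuity in time outside a null set which the mesh avoids. Remarks 1 and 2 of [1] discuss data that are merely measurable in time. One can select a good mesh for a single integrable function, but $f(\cdot,y(\cdot),z(\cdot))$ changes with the control, and the mesh must be fixed before optimizing. The remedy suggested there is to replace point values by integrals. We ask what happens if one keeps the point values and draws the mesh at random.

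For a single trajectory, randomization is well understood. Randomized Euler methods have order $1/2$ for Carathéodory equations [13, 15, 17], and also for one-sided Lipschitz and monotone problems [10]; see [4] for recent work and [11] for lower bounds. These results do not cover a minimizer, which depends on the entire sample. Uniform sampling bounds in control are studied in [2, 12], where a parameter or a driving noise is sampled. For (1), an $O(h^{1/2})$ error in the primitive of the forcing, combined with the classical $1/2$-Hölder stability of convex reflection [18], gives only the order $1/4$. We know of no sharp rates for this problem.

We have two goals. The first is to prove the orders $1/3$ for convex and $3/8$ for strongly convex control costs, under the boundedness and Lipschitz assumptions of Section 2. The second is to show that no algorithm based on point values finds better controls in the worst case. Optimizing a sweeping process with such data thus needs on the order of $\varepsilon^{-3}$, respectively $\varepsilon^{-8/3}$, evaluations to reach accuracy $\varepsilon$. Simulating it needs only $O(\varepsilon^{-2})$, and so does optimizing an ordinary differential equation.

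The exponents can be explained as follows. On an interval of length $\delta$, the sample mean of $f$ is wrong by about $\sqrt{h/\delta}$. Without a constraint, these errors partly cancel. With one, a control of amplitude $a$ can choose on each interval which part of the boundary to touch, and so give all the errors the same sign, up to a total of about $a\delta$. Balancing the two quantities gives $h^{1/3}$ for $a=1$. Under strong convexity, competing nearly optimal controls can differ at scale $\delta$ only by $a\approx\sqrt\delta$, which gives $h^{3/8}$.

The upper bounds use chaining [7], in a martingale form going back to [20]. The lower bounds use Bakhvalov's averaging method [3] over a hypercube of inputs, as in Assouad's lemma [19]. What is specific to the present problem is the covering of anticipating trajectories by adapted processes, the entropy bound for nearly optimal controls, and the extremal examples.

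Section 2 states the problem, Section 3 proves a local uniform estimate, and Section 4 derives the rates. Section 5 contains the lower bounds, and two auxiliary lemmas are placed in the Appendix. We write $P_A$ for the projection onto $A$, $d_H$ for the Hausdorff distance, $\|\cdot\|_2$ for the norm of $L^2(0,1)$ and $\|\cdot\|_\infty$ for the supremum norm.

## 2. Problem statement and its discretization

Let $y(t)\in\mathbb R^n$ and $z(t)\in\mathbb R^m$, and let $\mathcal U$ be the set of measurable controls with values in $\Omega\subset\mathbb R^d$. We denote by $V$ the infimum in the problem

$$\begin{aligned}\text{minimize }\ &J(u):=\int_0^1[L_1(t,y,z)+L_2(u)]\,dt+L_3(y(1),z(1))\\ \text{subject to }\ &(1),\quad y(0)=y_0,\quad z(0)=z_0,\quad u\in\mathcal U.\end{aligned}\tag{2}$$

Throughout the paper we suppose, for some $K\ge1$, that

- (H1): $Z(t)$ is closed and convex, $z_0\in Z(0)$ and $d_H(Z(t),Z(s))\le K|t-s|$;
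- (H2): $\Omega$ is nonempty, compact, convex and contained in the ball of radius $K$ about the origin, and $\|B\|,\|R\|\le K$;
- (A1): $f$ and $L_1$ are Borel, bounded by $K$, and $K$-Lipschitz in $(y,z)$ for every $t$;
- (A2): $L_2$ is convex and continuous on $\Omega$, and $L_3$ is $K$-Lipschitz.

Where stated, we also assume that

- (A3): $L_2-|\cdot|^2/(2K)$ is convex on $\Omega$.

Unless indicated otherwise, constants $C,C_1,\dots$ depend only on $K,n,m$.

Fix $h\in(0,1]$ and a Poisson process $\Pi$ with intensity $1/h$. The mesh $0=t_0<\dots<t_k=1$ consists of the endpoints and the jump times of $\Pi$ in $(0,1)$, so that $\mathbb Ek=1+1/h$. With $h_j=t_{j+1}-t_j$, the discretized problem is that of [1]:

$$\begin{aligned}\text{minimize }\ &\sum_{j=0}^{k-1}h_j[L_1(t_j,y_j,z_j)+L_2(u_j)]+L_3(y_k,z_k)\\ \text{subject to }\ &y_{j+1}=y_j+h_jf(t_j,y_j,z_j)+h_jBu_j,\quad u_j\in\Omega,\\ &z_{j+1}=P_{Z(t_{j+1})}(z_j+Ry_{j+1}-Ry_j).\end{aligned}\tag{3}$$

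Let $V^h$ be its optimal value. Let $u^h$ be any minimizer, chosen measurably in the mesh and regarded as a step function. Our object of study is

$$\mathcal E:=|V^h-V|+\big(J(u^h)-V\big).$$

**Remark 1.** Compared with [1], we assume more in the state variables and no continuity in time. No deterministic sequence of meshes works for the whole class, since changing $f$ at the countably many mesh points changes (3) but not (2).

It is convenient to add a variable $\ell$ with $\dot\ell=L_1$ and $\ell(0)=0$. Put $x=(y,z,\ell)$, $F=(f,Rf,L_1)$, $G=(B,RB,0)$ and $W(t)=\mathbb R^n\times Z(t)\times\mathbb R$. The dynamics and the scheme become

$$\dot x\in F(t,x)+Gu-\mathrm N_{W(t)}(x),\qquad x_{j+1}=P_{W(t_{j+1})}\big(x_j+h_jF(t_j,x_j)+h_jGu_j\big).\tag{4}$$

The state-dependent part of either objective is the same $C$-Lipschitz function of the final point.

By [9], the inclusion in (4) has a unique absolutely continuous solution $x(u)$. If $v=F+Gu$ is the forcing, then the reaction $\nu=v-\dot x$ satisfies $|\nu|\le|v|+K$. In particular, all trajectories are $C$-Lipschitz. By monotonicity of the normal cone, two solutions with forcings $v,v'$ satisfy

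$$\tfrac12\tfrac d{dt}|x-x'|^2\le\langle x-x',v-v'\rangle,\qquad \tfrac d{dt}|x-x'|\le|v-v'|.\tag{5}$$

Let $\theta(t)$ be the last jump time of $\Pi$ in $(0,t]$, or $0$ if there is none. Let $\tilde x(u)$ solve the inclusion in (4) with $F(t,x)$ replaced by $F(\theta(t),x)$. For $u\in\mathcal U$ and $\mathcal A\subset\mathcal U$, set

$$\Delta(u):=\|\tilde x(u)-x(u)\|_\infty,\qquad \Delta(\mathcal A):=\sup_{u\in\mathcal A}\Delta(u),\qquad Q:=\sum_jh_j^2=2\int_0^1(t-\theta(t))\,dt.$$

The supremum is measurable, because $\Delta$ is continuous on the separable set $\mathcal U\subset L^2$. The first lemma, a standard estimate, reduces the analysis of (3) to that of $\Delta$.

**Lemma 2.1.** *Let $u\in\mathcal U$, and let $x_j$ be computed from the means $u_j$ of $u$ over $[t_j,t_{j+1}]$. Then $\max_j|x_j-\tilde x(u)(t_j)|\le C\sqrt Q$.*

*Proof.* Let $x^h$ be the piecewise linear interpolant of the $x_j$, and put $\tilde x=\tilde x(u)$ and $e=x^h-\tilde x$. On the $j$-th interval,

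$$\dot x^h=F(t_j,x_j)+Gu_j-\nu_j,\qquad \nu_j\in\mathrm N_{W(t_{j+1})}(x_{j+1}).$$

By (H1), $|\nu_j|\le C$. Hence $e$ is bounded by $C$ and $C$-Lipschitz. If $\nu$ is the reaction of $\tilde x$, then

$$-\langle\nu_j,e\rangle\le C\operatorname{dist}(\tilde x(t),W(t_{j+1}))+Ch_j\le Ch_j,\qquad \langle\nu,e\rangle\le C\operatorname{dist}(x^h(t),W(t))\le Ch_j.$$

Moreover, $\langle F(t_j,x_j)-F(t_j,\tilde x),e\rangle\le C|e(t_j)|^2+Ch_j$. Since $u_j-u$ has mean zero on the interval, the integral of $\langle G(u_j-u),e\rangle$ over it is at most $Ch_j^2$. Therefore

$$|e(t_{j+1})|^2\le(1+Ch_j)|e(t_j)|^2+Ch_j^2,$$

and the discrete Gronwall lemma completes the proof. □

Fix a deterministic $u^*\in\mathcal U$ with $J(u^*)\le V+\sqrt h$. Lemma 2.1 and Jensen's inequality for $L_2$ give

$$V\le J(u^h)\le V^h+C\big(\Delta(u^h)+\sqrt Q\big),\qquad V^h\le V+\sqrt h+C\big(\Delta(u^*)+\sqrt Q\big).\tag{6}$$

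Consequently,

$$\mathcal E\le C\big(\Delta(u^h)+\Delta(u^*)+\sqrt Q+\sqrt h\big).\tag{7}$$

The variable $t-\theta(t)$ is stochastically dominated by an exponential variable with mean $h$. Jensen's inequality therefore gives $\mathbb E\exp(Q/(4h))\le2$, so that

$$\mathbb P(Q>4h\tau)\le2e^{-\tau}\qquad(\tau>0).\tag{8}$$

## 3. Uniform estimates on a random mesh

In this section we fix a deterministic $u_0\in\mathcal U$ and $a\ge0$, and put

$$\mathcal B:=\{u\in\mathcal U\mid\|u-u_0\|_2\le a\},\qquad X_u:=(\tilde x(u),x(u)).$$

The pair $X_u$ solves a system of the form (4) on $W(t)\times W(t)$. If $u$ is chosen after seeing the mesh, then $X_u$ is not adapted to the filtration of $\Pi$. We show that it nevertheless stays close to one of a small number of predictable processes.

**Lemma 3.1.** *For every $r>0$ there is a family of at most $\exp(C(1+a/r))$ predictable processes with the following property. For every realization of the mesh and every $u\in\mathcal B$, some member $Y$ satisfies $\|X_u-Y\|_\infty\le r$. The second components of the members are deterministic.*

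*Proof.* Divide $[0,1]$ into $p=\lfloor a/r\rfloor+1$ equal intervals $I_i$. Given $u\in\mathcal B$, divide $I_i$ further into $n_i$ equal parts, where

$$n_i=1+\Big\lfloor\frac1{pr^2}\int_{I_i}|u-u_0|^2dt\Big\rfloor.$$

By the Cauchy–Schwarz inequality, the integral of $|u-u_0|$ over each part is at most $r$. Also $\sum n_i\le p+a^2/(pr^2)\le2p$. Hence at most $\binom{2p}{p}\le4^p$ partitions arise, each with at most $2p$ parts.

On a part $(s,s']$, let $Y$ solve the paired system with the control $u_0$. If $|X_u(s)-Y(s+)|\le r$, then (5) and Gronwall's lemma give $|X_u-Y|\le C_1r$ on $(s,s']$. Fix a finite $1$-net of the ball of radius $C_1$ in $\mathbb R^{2(n+m+1)}$. Start $Y$ at the initial point of the paired system, and restart it at each partition point $s'$ from

$$Y(s'+)=P_{W(s')\times W(s')}\big(Y(s')+r\xi\big),$$

where $\xi$ belongs to the net. Since projections are nonexpansive, some $\xi$ restores the inequality $|X_u(s')-Y(s'+)|\le r$.

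Take all processes obtained from one of the partitions and a deterministic sequence of net points. There are at most $e^{Cp}$ of them. They are adapted and left-continuous, hence predictable, and their second components do not involve $\Pi$. Replacing $r$ by $r/C_1$ proves the lemma. □

For a bounded Borel function $\varphi$, the error of its Riemann sum is

$$\mathcal R\varphi(s):=\int_0^s[\varphi(\theta(t))-\varphi(t)]\,dt.$$

Lemma A.1 estimates this error for one predictable process. The covering makes the estimate uniform in the control.

**Lemma 3.2.** *Let $\psi(t,X)$ be a deterministic Borel function, $1$-Lipschitz in $X$ and bounded by $\varepsilon>0$. Put $\varphi_u(t)=\psi(t,X_u(t))$. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,*

$$\sup_{u\in\mathcal B}\|\mathcal R\varphi_u\|_\infty\le C\big(\sqrt{ha\varepsilon}+\varepsilon\sqrt{h\tau}\big).$$

*Proof.* Put $r_l=2^{-l}\varepsilon$ and $\mathcal F_0=\{0\}$. For $l\ge1$, let $\mathcal F_l$ consist of the processes $\psi(\cdot,Y(\cdot))$ with $Y$ from Lemma 3.1 for $r=r_l$. Form all differences of a member of $\mathcal F_l$ and a member of $\mathcal F_{l-1}$, and truncate them to $[-3r_l,3r_l]$. This gives at most $\exp(C_2(1+a/r_l))$ predictable processes.

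Apply Lemma A.1 to each of them with the parameter $\tau_l=\tau+l+C_2(1+a/r_l)$. Outside an event of probability $\sum_{l\ge1}2e^{-\tau-l}\le2e^{-\tau}$, every truncated difference $\varphi$ of every level $l$ satisfies $\|\mathcal R\varphi\|_\infty\le18r_l\sqrt{h\tau_l}$.

Fix a realization outside this event and $u\in\mathcal B$. Choose $\varphi_l\in\mathcal F_l$ with $\|\varphi_u-\varphi_l\|_\infty\le r_l$. On this realization, truncation does not change $\varphi_l-\varphi_{l-1}$. Since $\mathcal R$ is linear and bounded in the supremum norm,

$$\|\mathcal R\varphi_u\|_\infty\le18\sum_{l\ge1}r_l\sqrt{h\tau_l}\le C\big(\sqrt{ha\varepsilon}+\varepsilon\sqrt{h\tau}\big).\qquad\square$$

We now apply this lemma to a function that contains the error itself as a factor.

**Theorem 3.3.** *For every $\tau\ge1$,*

$$\mathbb P\Big(\Delta(\mathcal B)>C\big((ha)^{1/3}+\sqrt{h\tau}\big)\Big)\le4e^{-\tau}.$$

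*Proof.* Let $\varepsilon=C_3((ha)^{1/3}+\sqrt{h\tau})$, with $C_3$ to be chosen. Since $\Delta(\mathcal U)\le C$ always holds, we may suppose that $\varepsilon\le1$. Let $P_\varepsilon$ be the projection onto the ball of radius $\varepsilon$, and put

$$\psi(t,(\tilde x,x))=\langle P_\varepsilon(\tilde x-x),F(t,\tilde x)\rangle.$$

After division by a constant $C$, this function satisfies the assumptions of Lemma 3.2. We work on the event where that lemma's conclusion holds and $Q\le4h\tau$. By (8), it has probability at least $1-4e^{-\tau}$.

Let $u\in\mathcal B$, $\tilde x=\tilde x(u)$ and $e=\tilde x-x(u)$. Up to the first time at which $|e|=\varepsilon$, inequality (5) and the Lipschitz continuity of the trajectories give

$$\begin{aligned}\tfrac12\tfrac d{dt}|e|^2&\le C|e|^2+\langle e(t),F(\theta(t),\tilde x(t))-F(t,\tilde x(t))\rangle\\&\le C|e|^2+\varphi_u(\theta(t))-\varphi_u(t)+C(t-\theta(t)).\end{aligned}$$

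Integrating and using Gronwall's lemma, we obtain, up to that time,

$$|e|^2\le C\big(\sqrt{ha\varepsilon}+\varepsilon\sqrt{h\tau}+h\tau\big)\le C\big(C_3^{-3/2}+C_3^{-1}+C_3^{-2}\big)\varepsilon^2.$$

For large $C_3$ the right-hand side is less than $\varepsilon^2$. Thus $|e|$ never reaches $\varepsilon$. □

## 4. Convergence rates of the discretized problems

The choices $a=0$ and $a=2K$ in Theorem 3.3 yield, after integration in $\tau$,

$$\mathbb E\Delta(u)\le C\sqrt h\quad\text{for each deterministic }u,\qquad \mathbb E\Delta(\mathcal U)^3\le Ch.\tag{9}$$

By Lemma 2.1 and (8), the scheme therefore has order $1/2$ for each fixed control. For the optimization problem we obtain the following.

**Theorem 4.1.** *Under (H1), (H2), (A1) and (A2),*

$$\mathbb E\,\mathcal E\le Ch^{1/3}\qquad\text{and}\qquad\mathbb E\,(V^h-V)^+\le Ch^{1/2}.$$

*If $Z$ is a time-independent polyhedron, in particular if $Z=\mathbb R^m$, then $\mathbb E\,\mathcal E\le C_Zh^{1/2}$, where $C_Z$ may also depend on $Z$.*

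*Proof.* The first two estimates follow from (6)–(9).

For a fixed polyhedron $W$, we use the Lipschitz continuity of the polyhedral stop operator [8, 14]. It states that two solutions of $\dot x\in v-\mathrm N_W(x)$ with the same initial value and bounded forcings $v,v'$ satisfy

$$|x(s)-x'(s)|\le C_Z\sup_{s'\le s}\Big|\int_0^{s'}(v-v')\,dt\Big|.$$

With $e=\tilde x(u)-x(u)$ and $\varphi_u(t)=F(t,\tilde x(u)(t))$, it follows that

$$|e(s)|\le C_Z\Big(\|\mathcal R\varphi_u\|_\infty+CQ+C\int_0^s|e|\,dt\Big).$$

Lemma 3.2, applied to each component of $F$ with $a=2K$, gives $\mathbb E\sup_u\|\mathcal R\varphi_u\|_\infty\le C\sqrt h$. Gronwall's lemma, (8) and (7) finish the proof. □

**Remark 2.** Along $h=1/i$, $i\in\mathbb N$, we have $\mathcal E=O(h^{1/3})$ almost surely. This follows from (7), (8) and Theorem 3.3 with $\tau=2\log i$, by the Borel–Cantelli lemma.

We turn to strongly convex control costs. The functional $J$ need not be convex, and we assume neither uniqueness of minimizers nor a growth condition. Instead, we show that the set

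$$\mathcal U_a:=\{u\in\mathcal U\mid J(u)\le V+a^2\}$$

is small in the sense of entropy. The first step recovers a nearly optimal control from its trajectory.

**Lemma 4.2.** *Assume (A3). If $u,u'\in\mathcal U_a$ and $\|x(u)-x(u')\|_\infty\le r$, then $\|u-u'\|_2\le C(a+r^{1/3})$.*

*Proof.* Put $\bar u=(u+u')/2$, $A=\|u-u'\|_2$ and

$$S=|x(\bar u)-x(u)|^2+|x(\bar u)-x(u')|^2.$$

When we add the two instances of (5), the control terms containing $x(\bar u)$ cancel, and

$$\dot S\le CS+\langle x(u')-x(u),G(u'-u)\rangle.$$

Hence $S\le CrA$. By (A3),

$$V\le J(\bar u)\le\tfrac12\big(J(u)+J(u')\big)-\frac{A^2}{8K}+C\sqrt{rA}.$$

Thus $A^2\le C(a^2+\sqrt{rA})$, which implies the assertion. □

Conversely, Lemma 3.1 covers the trajectories of nearby controls. Alternating the two lemmas gives the entropy bound.

**Lemma 4.3.** *Assume (A3) and let $a\in(0,1]$. Then $\mathcal U_a$ is covered by at most $\exp(C/a^2)$ balls in $L^2$ of radius $Ca$ with centers in $\mathcal U$.*

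*Proof.* Choose $r_0\in[1,C]$ that bounds the diameter of the set of all trajectories, and put $r_l=2^{-l}r_0$. Starting from the trivial partition, we construct partitions of $\mathcal U_a$ such that, at level $l$, the trajectories of each class have diameter at most $r_l$.

Suppose that $r_l\ge a^3$. By Lemma 4.2, each class of level $l$ lies in a ball of radius $Cr_l^{1/3}$ about any of its members. Apply Lemma 3.1 to this ball with $r=r_l/4$. The deterministic second components split the class into at most $\exp(Cr_l^{-2/3})$ classes of level $l+1$.

Stop at the first level with $r_l<a^3$. The number of classes is then at most

$$\exp\Big(C\sum_{r_i\ge a^3}r_i^{-2/3}\Big)\le\exp(C/a^2).$$

By Lemma 4.2, each class has diameter at most $Ca$ in $L^2$. □

**Theorem 4.4.** *Under (H1), (H2) and (A1)–(A3), we have $\mathbb E\,\mathcal E\le Ch^{3/8}$.*

*Proof.* Take $a=h^{1/8}$. Apply Theorem 3.3 to each ball of Lemma 4.3, with $\tau+C/a^2$ in place of $\tau$. A union bound and integration in $\tau$ give

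$$\mathbb E\Delta(\mathcal U_a)\le C\big((ha)^{1/3}+\sqrt h/a\big)\le Ch^{3/8}.$$

By (7)–(9), $\mathbb E\,\mathcal E^3\le Ch$. Note that $u^*\in\mathcal U_a$. If $\mathcal E\le a^2$, then also $u^h\in\mathcal U_a$, and otherwise $\mathcal E\le\mathcal E^3/a^4$. Hence (7) yields

$$\mathbb E\,\mathcal E\le C\big(\mathbb E\Delta(\mathcal U_a)+\sqrt h\big)+Ch/a^4\le Ch^{3/8}.\qquad\square$$

## 5. Examples and lower bounds

Consider a family of problems (2) that differ only in $f$. An *algorithm with budget $N$* knows the family and may use random numbers. It evaluates the whole function $f(t,\cdot,\cdot)$ at adaptively chosen times $t$, and returns a control $\hat u\in\mathcal U$. All its choices are measurable, and its expected number of evaluations is at most $N$ on every problem of the family. Solving (3) is such an algorithm, with $N=1+1/h$.

Our examples have $n=m$, $R=I$, $L_1=0$, a terminal cost depending only on $z$, and

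$$f=f_0(t)+g(t)b,\qquad |b|=1,\quad|g|\le1.$$

Only the scalar function $g$ is unknown, and the standing assumptions hold with $K=2$. We write $J_g$ and $V_g$ for the cost and the optimal value.

Let $\delta=1/p$ with $p\in\mathbb N$. We call $I_i=[s_i,s_{i+1})$, where $s_i=i\delta$ and $0\le i<p$, the *blocks*. A vector $\sigma\in\{-1,1\}^p$ is identified with the function equal to $\sigma_i$ on $I_i$. The next lemma reduces the lower bounds to a deterministic statement.

**Lemma 5.1.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\beta\in(0,1/2]$, $\delta\le c_0$ and $N\beta^2\delta\le c_0$, and suppose that*

$$V_{\beta\sigma}\le V_0-\beta/10\qquad\text{for all }\sigma\in\{-1,1\}^p.\tag{10}$$

*Then for every algorithm with budget $N$ there is a step function $g$ with values $\pm1$ such that $\mathbb EJ_g(\hat u)-V_g\ge\beta/40$.*

*Proof.* Choose $\sigma$ uniformly at random. Divide $[0,1]$ into $M$ equal cells, where $M$ is a multiple of $p$. Given $\sigma$, let $g$ take independent values $\pm1$ on the cells, with mean $\beta\sigma_i$ on cells contained in $I_i$.

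By (5) and integration by parts, the squared distance between the $z$-trajectories for $g$ and for $\beta\sigma$ is at most $C\sup_s|\int_0^s(g-\beta\sigma)\,dt|$, uniformly in $u$. Doob's inequality therefore gives

$$\mathbb E\sup_u|J_g(u)-J_{\beta\sigma}(u)|\to0\qquad(M\to\infty).$$

In view of (10), it suffices to prove that, for every $M$,

$$\mathbb EJ_{\beta\sigma}(\hat u)\ge V_0-\beta/20.\tag{11}$$

Let $\mathcal G$ be generated by the algorithm's random numbers and observations. Let $N_i$ be the number of distinct cells inspected in $I_i$, and $S_i$ the sum of their values. The likelihood of the observations is a factor independent of $\sigma$ times the product of the terms $(1+\beta\sigma_i\xi)/2$, where $\xi$ runs through the values of the inspected cells. Hence, given $\mathcal G$, the $\sigma_i$ are independent with means

$$\mu_i=\tanh(S_i\operatorname{artanh}\beta),\qquad|\mu_i|\le2\beta|S_i|.$$

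Given $\sigma$, the variable $S_i-\beta\sigma_iN_i$ is the terminal value of a martingale, and its second moment is at most the expectation of $N_i$. Thus $\mathbb E|S_i|\le\sqrt{\mathbb EN_i}+\beta\mathbb EN_i$. Since $\sum\mathbb EN_i\le N$,

$$\delta\sum_i\mathbb E|\mu_i|\le2\beta\sqrt{N\delta}+2N\beta^2\delta\le2\sqrt{c_0}+2c_0.\tag{12}$$

Using the control $\hat u$ throughout, let $z^i$ be the trajectory whose perturbation equals $\beta\sigma$ before $s_i$ and zero afterwards. Thus $z^0$ is unperturbed and $z^p$ is fully perturbed. Put $e=z^p-z^0$. By (5), on $I_i$ we have

$$|z^p-z^i|\le\beta\delta,\qquad|z^i-z^0|\le\beta.$$

Given $\mathcal G$, the function $z^i-z^0$ is independent of $\sigma_i$. Another application of (5) gives

$$\mathbb E|e(1)|^2\le2\beta\sum_i\mathbb E\int_{I_i}\sigma_i\langle e,b\rangle\,dt\le2\beta^2\Big(\delta\sum_i\mathbb E|\mu_i|+\delta\Big).$$

By (12), this is at most $(\beta/40)^2$ if $c_0$ is small. Since $J_{\beta\sigma}(\hat u)\ge J_0(\hat u)-2|e(1)|\ge V_0-2|e(1)|$, inequality (11) follows. □

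Both examples are built from the triangle

$$T(t):=\operatorname{co}\{(0,0),\,(\cos\alpha(t),\sin\alpha(t)),\,(\cos\alpha(t),-\sin\alpha(t))\},\qquad\alpha(t):=\operatorname{dist}(t/\delta,\mathbb Z).$$

It opens and closes once on each block and is a horizontal segment at the times $s_i$. For $\rho\le\delta$, the set $\rho T(t)$ is $1$-Lipschitz in time. The following lemma shows how it turns a perturbation of varying sign into a steady gain.

**Lemma 5.2.** *Let $a\in(0,1]$ and $\beta=a\delta$, and let $\zeta$ solve*

$$\dot\zeta\in(-a\tan\alpha,\ u+g)-\mathrm N_{\beta T(t)}(\zeta),\qquad\zeta(0)=0.$$

*If $g=0$ and $|u|\le a$, then $\zeta\equiv0$. If $g=\beta\sigma$ and $u=a\sigma$, then $\zeta_1(1)\ge\beta/5$.*

*Proof.* In the first case, the forcing has nonpositive scalar product with every point of $T(t)$, so it is normal to the triangle at the origin.

In the second case, put

$$\omega=(\cos\alpha,\sigma\sin\alpha),\qquad\omega^\perp=(-\sin\alpha,\sigma\cos\alpha),\qquad r(t)=\beta\int_0^t\sin\alpha\,ds.$$

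The curve $r\omega$ is Lipschitz, because $\alpha$ vanishes wherever $\sigma$ jumps. It lies on a side of $\beta T(t)$ with outward normal $\omega^\perp$. The forcing minus the derivative of $r\omega$ equals

$$\Big(\frac a{\cos\alpha}+\beta\cos\alpha-r\dot\alpha\Big)\omega^\perp,$$

and the coefficient is at least $a-\beta/\delta=0$. By uniqueness, $\zeta=r\omega$. Hence $\zeta_1(1)=2\beta(1-\cos\frac12)\ge\beta/5$. □

**Theorem 5.3.** *There is $c>0$ such that, for every $N\ge1$, there are two families of problems satisfying (H1), (H2), (A1) and (A2) with $K=2$ and $d=1$, with the following properties.*

1. *In the first family, $n=m=2$, $Z(t)$ is a possibly degenerate triangle and $L_2=0$. Every algorithm with budget $N$ has $\mathbb EJ(\hat u)-V\ge cN^{-1/3}$ on some member.*
2. *In the second family, $n=m=4$, $Z(t)$ is a product of two such triangles and $L_2(u)=u^2/2$, so (A3) holds. Every algorithm with budget $N$ has $\mathbb EJ(\hat u)-V\ge cN^{-3/8}$ on some member.*

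*Proof.* For the first family, take the system of Lemma 5.2 with $a=1$ and $\beta=\delta$, together with $\Omega=[-1,1]$ and $L_3=-\zeta_1$. Then $V_0=0$ and $V_{\beta\sigma}\le-\beta/5$, so (10) holds. Choose the smallest $p$ with $\delta\le c_0$ and $N\delta^3\le c_0$, and apply Lemma 5.1.

In the second family the control has a price. We add a subsystem which repays this price almost equally for all sign patterns. Let $\delta\le1/2$ and

$$a=\sqrt{\delta/40},\qquad\beta=a\delta,\qquad\Omega=[-a,a],\qquad z=(w,\zeta),\qquad L_3=-w_1-\zeta_1.$$

Here $\zeta$ is as in Lemma 5.2, and

$$\dot w\in(0,u)-\mathrm N_{\delta T(t)}(w),\qquad w(0)=(\delta/2,0).$$

*A lower bound for $V_0$.* Let $\nu$ be the reaction in the equation for $w$. The triangle contains $0$ and $(w_1,0)$, so $\langle\nu,w\rangle\ge0$ and $\nu_2w_2\ge0$. Since $w_2(s_i)=0$, on $I_i$ we have

$$|w_2(t)|\le\int_{s_i}^t|u|\,ds,\qquad\tfrac d{dt}|w|^2\le2w_2u.$$

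Thus $|w|^2$ grows on $I_i$ by at most $(\int_{I_i}|u|)^2\le\delta\int_{I_i}u^2$. With $A=\|u\|_2^2\le a^2$, we obtain

$$\|w\|_\infty^2\le\delta^2/4+\delta A\le\bar w^2,\qquad\text{where }\bar w:=\sqrt{\delta^2/4+\delta a^2}<\delta\cos\tfrac12.\tag{13}$$

The function $A\mapsto A/2-\sqrt{\delta^2/4+\delta A}$ decreases on $[0,a^2]$, because $\bar w<\delta$. Since $\zeta\equiv0$ when $g=0$, it follows that

$$V_0\ge a^2/2-\bar w.\tag{14}$$

*An upper bound for $V_{\beta\sigma}$.* Take $u=a\sigma$. By (13), $w$ never reaches the vertical side of $\delta T(t)$. Hence $\langle\nu,w\rangle=0$ and $\frac d{dt}|w|^2=2w_2u$. The inequality $\nu_2w_2\ge0$ shows that $\sigma_iw_2$ increases wherever it is negative, so $\sigma_iw_2\ge0$ on $I_i$. Consequently $|w|$ is nondecreasing and $w_1(s_i)\ge\delta/2$.

It follows that, for $t\in I_i$,

$$w_1(s_i)\tan\alpha(t)\ge\tfrac12\min\{t-s_i,\ s_{i+1}-t\}.$$

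The free motion $(w_1(s_i),a\sigma_i(t-s_i))$ therefore stays in $\delta T(t)$ for $t-s_i\le(1-2a)\delta$, and it coincides with $w$ there. So $|w|^2$ grows on each block by at least $a^2\delta^2(1-2a)^2\ge a^2\delta^2(1-4a)$. Summing over the blocks gives $w_1(1)^2\ge\bar w^2-4\delta a^3$. As $\bar w+w_1(1)\ge\delta$,

$$\bar w-w_1(1)\le4a^3=\beta/10.$$

Together with Lemma 5.2 and (14), this yields

$$V_{\beta\sigma}\le a^2/2-\bar w+\beta/10-\beta/5\le V_0-\beta/10.$$

Thus (10) holds. Choose the smallest $p$ with $\delta\le c_0$ and $N\delta^4\le c_0$. Then $N\beta^2\delta\le c_0$ and $\beta=\delta^{3/2}/\sqrt{40}\ge cN^{-3/8}$, and Lemma 5.1 applies. □

These examples use rapidly turning sets. By Lemma A.2, such motion can be imitated by a time-independent set in a higher dimension, which is the setting of [5].

**Theorem 5.4.** *For every $\eta>0$ there are a dimension $m$ and $c_\eta>0$ such that, for all sufficiently large $N$, the following holds. There are two families, with $K=2$, $d=1$, $n=m$ and time-independent compact convex sets $Z\subset\mathbb R^m$, on which every algorithm with budget $N$ has worst-case expected error at least $c_\eta N^{-1/3-\eta}$ and $c_\eta N^{-3/8-\eta}$, respectively. In the first family $L_2=0$, and in the second $L_2(u)=u^2/2$.*

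*Proof.* Take either family of Theorem 5.3; its forcing satisfies $|f+Bu|\le4$. Apply Lemma A.2 with $q=\lceil N^\eta\rceil$ and $l=\lceil2/\eta\rceil$, and put $\lambda=1/(37q\sqrt l)$. Consider the problems with

$$\text{set }\lambda\hat Z,\qquad\text{drift }\lambda(\chi,f),\qquad\text{control matrix }\sqrt\lambda\,(0,B),\qquad\text{control set }\sqrt\lambda\,\Omega.$$

Scale the initial point from Lemma A.2 by $\lambda$. Keep $L_2$, and apply the linear function $L_3$ to the components corresponding to $z$. These problems satisfy the assumptions with $K=2$.

The new cost of the control $\sqrt\lambda\,u$ is $\lambda(J_g(u)+O(q^{-l/2}))$, uniformly in $u$ and $g$, and $q^{-l/2}\le1/N$. An algorithm for the new family is also one for the old family, with the same budget. Its worst-case error is therefore at least $\lambda(cN^{-\kappa}-C/N)$, where $\kappa=1/3$ or $3/8$, respectively. This gives the asserted bounds. Adding two constant coordinates to the first family makes the dimensions equal. □

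**Remark 3.** As usual in complexity theory, the hard families depend on $N$. The lower bounds concern the true cost of the computed control; we do not claim them for $|V^h-V|$ alone. Only evaluations of the data are counted, not the work of solving the nonconvex problem (3) globally. The optimal exponents for time-independent sets in a given dimension remain open.

## Appendix A. Auxiliary lemmas

The first lemma is a form of Bernstein's inequality for Poisson integrals.

**Lemma A.1.** *If $\varphi$ is predictable and $|\varphi|\le r$, then for $\tau\ge1$,*

$$\mathbb P\big(\|\mathcal R\varphi\|_\infty>6r\sqrt{h\tau}\big)\le2e^{-\tau}.$$

*Proof.* Since $\|\mathcal R\varphi\|_\infty\le2r$, we may assume that $h\tau\le1$. The process $H(t)=\varphi(t)-\varphi(\theta(t-))$ is predictable and bounded by $2r$. Its values at the jump times of $\Pi$ telescope, so

$$\mathcal R\varphi(s)=M(s)-h[\varphi(\theta(s))-\varphi(0)],\qquad M(s):=\int_{(0,s]}H(t)\,(h\,d\Pi(t)-dt).$$

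For each real $\mu$, the process

$$\exp\Big(\mu M(s)-\frac1h\int_0^s\big(e^{\mu hH}-1-\mu hH\big)\,dt\Big)$$

is a nonnegative local martingale starting at $1$. Take $\mu=\pm\sqrt{\tau/h}/(2r)$. Then $|\mu hH|\le\sqrt{h\tau}\le1$, and the subtracted term is at most $\tau$. The maximal inequality gives $\mathbb P(\|M\|_\infty>4r\sqrt{h\tau})\le2e^{-\tau}$. The remaining term is at most $2rh\le2r\sqrt{h\tau}$. □

The second lemma stores the time in additional state variables.

**Lemma A.2.** *Let compact sets $Z(t)\subset\mathbb R^m$ satisfy (H1) with $K=2$, and let $q\ge2$ and $l\ge1$ be integers. There are a compact convex set $\hat Z\subset\mathbb R^{2l}\times\mathbb R^m$, a point $(\gamma_0,z_0)\in\hat Z$ and a continuous function $\chi$ with $|\chi|\le37q\sqrt l$, with the following property. For every measurable $v$ with $|v|\le4$, the solutions of*

$$\dot z\in v-\mathrm N_{Z(t)}(z),\qquad\tfrac d{dt}(\hat\gamma,\hat z)\in(\chi,v)-\mathrm N_{\hat Z}(\hat\gamma,\hat z),$$

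*starting at $z_0$ and $(\gamma_0,z_0)$, satisfy $\|\hat z-z\|_\infty\le5q^{-l/2}$.*

*Proof.* For $j=1,\dots,l$, let $\omega_j=q^{j-1}$ and

$$\gamma_j(t)=\omega_j^{-1}(\cos\omega_jt,\sin\omega_jt),\qquad\xi_j(t)=36q\,(\cos\omega_jt,\sin\omega_jt).$$

Put $\chi=\xi+\dot\gamma$, $\gamma_0=\gamma(0)$ and

$$\hat Z=\operatorname{co}\{(\gamma(s),\zeta)\mid s\in[0,1],\ \zeta\in Z(s)\}.$$

Let $\nu=v-\dot z$, so that $|\nu|\le6$, and let $S=|\hat\gamma-\gamma|^2+|\hat z-z|^2$. Since $(\gamma(t),z(t))\in\hat Z$,

$$\tfrac12\dot S\le\langle\hat\gamma-\gamma(t),\xi(t)\rangle+\langle\hat z-z(t),\nu(t)\rangle.$$

The right-hand side is affine in $(\hat\gamma,\hat z)$, so it suffices to bound it at the generators $(\gamma(s),\zeta)$ of $\hat Z$. There it is at most

$$-36q\sum_{j=1}^l\frac{1-\cos\omega_j(t-s)}{\omega_j}+12|t-s|.$$

If $|t-s|>q^{-l}$, then some $j$ satisfies $1/q<\omega_j|t-s|\le1$. Since $1-\cos x\ge x^2/3$ on $[0,1]$, the corresponding summand is at least $|t-s|/(3q)$, and the whole expression is nonpositive. Otherwise the expression is at most $12q^{-l}$. Hence $S\le24q^{-l}$. □
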